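# A Short Derivation of the Bias, Variance, and Limit Law of a Wavelet Regression Estimator

Claude

*Autonomous unpublished manuscript*

Smoothers built from wavelet projections have a variance that can depend on where the evaluation point falls in the dyadic grid. Antoniadis, Grégoire, and McKeague (1994) described this behavior for a fixed design estimator by means of a bias bound, a variance expansion, and a central limit theorem. We give a short, self-contained proof of all three, with no added hypotheses. The setting is an interior point, iid errors with finite variance, a compactly supported Lipschitz orthonormal scaling function, and a design whose rescaled spacings approach a Lipschitz function. The proof uses one inequality twice: the mean is the smoother applied to the regression function, and the variance is a multiple of the smoother applied to its own weights. Only the Sobolev rate for the bias calls for a Fourier transform of the regression function. The limit law needs just a Hölder condition and undersmoothing, and after rescaling it holds for the unmodified estimator at nondyadic points as well.

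KEY WORDS: Asymptotic normality; Fixed design; Modulus of continuity; Nonparametric regression; Projection kernel; Scaling function.

## 1. INTRODUCTION

Compactly supported wavelets lead to curve estimators that are as local as kernel smoothers but are built from orthogonal projections. An early study of their sampling properties was made by Antoniadis, Grégoire, and McKeague (1994), referred to here as AGM. Our purpose is to simplify the proof of the central result of that article.

Suppose that we observe

$$Y_i=r(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $t_i$ are nonrandom and the errors are iid from a fixed law with mean zero and variance $\sigma^2<\infty$. Let $A_1,\dots,A_n$ be consecutive intervals partitioning $[0,1]$, with $t_i\in A_i$. Adapting the estimator of Gasser and Müller (1979), AGM introduced

$$\hat r(t)=\sum_{i=1}^n Y_i\int_{A_i}E_m(t,s)\,ds,$$

where $E_m$ is the wavelet projection kernel at resolution $2^{-m}$. They also considered the dyadic version $\hat r_d(t)=\hat r(t^{(m)})$, where $t^{(m)}=[2^mt]/2^m$ and $[\cdot]$ is the integer part.

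Their main result has three parts: a bound on the bias, an expansion of the variance, and asymptotic normality of $\hat r_d$ (AGM, thms. 3.2–3.4). For the bias they approximate a sum by an integral, pass to a Sobolev space of negative order, and extend a theorem of Schomburg (1990) on approximations to the delta distribution. For the variance they choose two mean value points in each interval, count the contributing intervals, and prove a separate limit lemma. The limit law depends on both calculations.

We replace these arguments by a single observation. Write $K=E_m(t,\cdot)$ and $a_i=\int_{A_i}K$. Any sum $\sum a_ib_i$ is the integral of $K$ against the step function equal to $b_i$ on $A_i$. The mean of $\hat r(t)$ is such a sum, with $b_i=r(t_i)$, and here the step function is nearly constant on the support of $K$. The variance divided by $\sigma^2$ is another, with $b_i=a_i$, and now the step function is nearly a multiple of $K$. Everything is thus reduced to $\int K$ and $\int K^2$, both of which are known exactly.

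Several ingredients are classical. Chu and Marron (1991) discussed the step function interpretation of the Gasser–Müller estimator. Bounding the bias of a linear smoother through the continuity of $r$ and the absolute sum of the weights is standard (see, for example, Georgiev 1988). Wavelet projections were treated as approximate identities by Kelly, Kon, and Raphael (1994) and by Härdle, Kerkyacharian, Picard, and Tsybakov (1998, chap. 8). Our one Fourier estimate is the textbook proof that Sobolev functions are Hölder continuous (Taylor 1996, chap. 4), and the appendix of AGM splits a frequency integral in a similar way. The formula for $\int K^2$ appears in AGM. The normal limit for weighted sums is a case of the result of Eicker (1963).

All of these facts are proved below in the form needed. The contribution is the reduction just described, particularly its use for the variance. We do not know an earlier source for that step, although it is elementary enough to have been noticed elsewhere.

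Section 2 lists the properties of the kernel that we need. The theorems are stated in Section 3, numbered so that each contains the AGM theorem with the same number. Section 4 compares methods and comments on the instability of the variance. All proofs are given in Section 5.

## 2. BACKGROUND ON WAVELET KERNELS

We make one assumption on the real-valued scaling function $\varphi$:

1. $\varphi$ is Lipschitz and vanishes outside an interval of length $L$, its integral is 1, and the translates $\varphi(\cdot-k)$, $k\in\mathbb Z$, are orthonormal in $L^2(\mathbb R)$.

This is part of what AGM assume. We shall not use the two-scale equation, higher regularity, or any condition on the Fourier transform of $\varphi$.

Put $h=2^{-m}$, with $m\ge1$, and define

$$E_m(x,s)=\frac1h\sum_{k\in\mathbb Z}\varphi\Big(\frac xh-k\Big)\varphi\Big(\frac sh-k\Big),\qquad w^2(u)=\sum_{k\in\mathbb Z}\varphi^2(u-k).$$

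The function $w^2$ is continuous and has period 1. We write $w$ for its nonnegative square root and set $w_0^2=w^2(0)$. Throughout, $C$ is a generic positive constant that does not depend on $n$, $m$, or $x$.

**Lemma 2.1.** Assume Condition 1, and let $K=E_m(x,\cdot)$.

a. $K$ vanishes outside $[x-Lh,x+Lh]$, and

$$|K|\le \frac Ch,\qquad |K(v)-K(s)|\le \frac{C|v-s|}{h^2},\qquad \int|K|\le C.$$

b. We have

$$\int K=1,\qquad \int K^2=\frac{w^2(x/h)}{h},\qquad w^2(x/h)\ge\frac1{L+1}.$$

## 3. FIXED DESIGN REGRESSION

Fix $t\in(0,1)$, and let $m=m(n)\to\infty$. Denote the length of $A_i$ by $|A_i|$ and its right endpoint by $s_i$. The remaining conditions, all taken from AGM, are as follows:

2. For some Lipschitz function $\kappa$ on $[0,1]$,
$$\rho(n)\equiv\max_i\big|\,|A_i|-\kappa(s_i)/n\,\big|=o(n^{-1}).$$
3. $r$ is Hölder continuous of order $\gamma>0$.
4. $r$ is the restriction to $[0,1]$ of a continuous function, also denoted by $r$, in $H^\nu(\mathbb R)$ for some $\nu>\frac12$.

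Condition 2 implies that $\max_i|A_i|\le C/n$. Condition 4 means that $\|r\|_\nu^2=\int|\mathcal Fr(\xi)|^2(1+\xi^2)^\nu\,d\xi$ is finite, where $\mathcal F$ is the Fourier transform. The modulus of continuity of $r$ is

$$\omega(\delta)=\sup\{|r(u)-r(v)|:u,v\in[0,1],\ |u-v|\le\delta\}.$$

To treat $\hat r$ and $\hat r_d$ together, let $x=x_n$ be any nonrandom sequence with $|x-t|\le h$. The choices of interest are $x=t$ and $x=t^{(m)}$. Set

$$K=E_m(x,\cdot),\qquad a_i=\int_{A_i}K,\qquad J=[t-(L+1)h,\ t+(L+1)h].$$

Then $\hat r(x)=\sum a_iY_i$, and $K$ vanishes outside $J$. We take $n$ large enough that $J\subset[0,1]$. The following inequality gives both the bias and the variance.

**Lemma 3.1.** Assume Condition 1. Let $b_1,\dots,b_n$ be real numbers and let $g$ be a continuous function. If $|b_i-g(s)|\le\beta$ for all $i$ and all $s\in A_i\cap J$, then

$$\Big|\sum_{i=1}^na_ib_i-\int Kg\Big|\le C\beta.$$

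Taking $g$ to be constant yields the bias.

**Theorem 3.2.** Under Conditions 1 and 2,

$$|\mathbb E\hat r(x)-r(t)|\le C\{\omega(1/n)+\omega(h)\}.$$

If Conditions 3 and 4 also hold, then $\mathbb E\hat r(x)-r(t)=O(n^{-\gamma})+O(\eta_m)$, where

$$\eta_m=\begin{cases}2^{-m(\nu-1/2)}&\text{if }\frac12<\nu<\frac32,\\[2pt] \sqrt m\,2^{-m}&\text{if }\nu=\frac32,\\[2pt] 2^{-m}&\text{if }\nu>\frac32.\end{cases}$$

The case $x=t$ is the bound of AGM. The case $x=t^{(m)}$ shows that the same bound holds for $\hat r_d$, without the extra term $O(2^{-m\gamma})$ that they allow.

Taking $g$ to be a multiple of $K$ yields the variance. No relation between $m$ and $n$ is required.

**Theorem 3.3.** Under Conditions 1 and 2,

$$\Big|\operatorname{var}(\hat r(x))-\frac{\sigma^22^m}{n}\,\kappa(t)\,w^2(2^mx)\Big|\le C\sigma^2\Big\{2^m\rho(n)+\frac1n+\frac{2^{2m}}{n^2}\Big\}.\tag{1}$$

In particular,

$$\operatorname{var}(\hat r_d(t))=\frac{\sigma^22^m}{n}\,\kappa(t)\,(w_0^2+o(1))+O(2^m\rho(n))+O\Big(\frac{2^{2m}}{n^2}\Big).\tag{2}$$

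The same expansion holds for $\hat r(t)$ with $w_0^2$ replaced by $w^2(2^mt)$, so that its leading term is $O(2^m/n)$.

The last result gives the limiting distribution.

**Theorem 3.4.** Assume Conditions 1 and 2. If $nh\to\infty$ and $nh\,\omega(h)^2\to0$, then

$$\frac{\sqrt{n2^{-m}}\,(\hat r(x)-r(t))}{w(2^mx)}\xrightarrow{\ \mathcal D\ }N(0,\sigma^2\kappa(t)).\tag{3}$$

In particular, suppose that Condition 3 holds, that $n2^{-m}\to\infty$, and that $n2^{-2m\nu^*}\to0$ for some $\nu^*\le\gamma+\frac12$. Then

$$\sqrt{n2^{-m}}\,(\hat r_d(t)-r(t))\xrightarrow{\ \mathcal D\ }N(0,\sigma^2w_0^2\kappa(t)).$$

AGM take $\nu^*=\min(\frac32,\nu,\gamma+\frac12)$, reduced by a positive amount when $\nu=\frac32$. Their theorem is therefore included, and its Sobolev assumption turns out to be unnecessary. With $x=t$, (3) gives a normal limit for the unmodified estimator whether or not $t$ is dyadic.

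## 4. DISCUSSION

### 4.1 Comparison With Other Arguments

Our argument never compares the mean with the projection of $r$, nor the variance with $\int K^2\kappa$. Lemma 3.1 goes directly from each sum to its leading term. This removes the two intermediate approximations, the count of intervals, and the limit lemma. The three cases in $\eta_m$ describe the modulus of continuity of a function in $H^\nu$, so no Fourier analysis of the kernel is needed.

The closest alternative known to us is to replace the appendix of AGM by a wavelet approximation theorem, such as those of Kelly et al. (1994) or Härdle et al. (1998). That route can give better bias rates for smooth $r$, but it leaves the discretization error and the variance to be handled separately. The function $w^2$ also governs the variance in the work of Giné and Nickl (2010) on density estimation and of Bull (2013) on the white noise model, where the weights $a_i$ do not arise.

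We do not reprove the other results of AGM, which concern consistency, random designs, least squares, and hazard rates. Their appendix can, however, be dropped there too. It is used only to show that $\int E_m(t,s)f(s)\,ds-f(t)=O(\eta_m)$ for $f\in H^\nu$. By Lemma 2.1, this difference is $\int K(s)\{f(s)-f(t)\}\,ds$ with $x=t$. It is thus at most $C$ times the modulus of continuity of $f$ at $h$, which is bounded in Section 5.3.

### 4.2 Instability of the Variance

Let $t_m=2^mt-[2^mt]$. If $nh\to\infty$, then (1) gives

$$nh\operatorname{var}(\hat r(t))=\sigma^2\kappa(t)\,w^2(t_m)+o(1).$$

Because $\int_0^1w^2=\int\varphi^2=1$, the function $w^2$ is nonconstant whenever $w_0^2\ne1$. AGM report the values $w_0^2=1.81$, $.72$, and $1.05$ for three Daubechies scaling functions.

For almost every $t$, each finite string of digits occurs infinitely often in the binary expansion of $t$ (Borel 1909), so $(t_m)$ is dense in $[0,1]$. If $m(n)$ passes through all large integers, then for such $t$ the limit points of the rescaled variance fill the range of $\sigma^2\kappa(t)w^2$. This corrects a side remark of AGM that confines $t_m$ eventually to $[\frac13,\frac23]$ for irrational $t$. None of their theorems depends on that remark.

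## 5. PROOFS

### 5.1 Proof of Lemma 2.1

Put $c_k=\varphi(x/h-k)$, so that $K(s)=h^{-1}\sum_kc_k\varphi(s/h-k)$. At most $L+1$ of the $c_k$ are nonzero, and each is bounded by $\sup|\varphi|$. If $c_k\varphi(s/h-k)\neq0$, then $|s-x|\le Lh$. Because $\varphi$ is bounded and Lipschitz, part a follows.

For part b, consider the continuous periodic function $p(u)=\sum_k\varphi(u-k)$. By Condition 1,

$$\int_0^1p=\int\varphi=1,\qquad \int_0^1p^2=\int\varphi\,p=\sum_k\int\varphi(u)\varphi(u-k)\,du=1.$$

Hence $\int_0^1(p-1)^2=0$, so $p\equiv1$ and $\int K=\sum c_k=p(x/h)=1$. Orthonormality gives $\int K^2=h^{-1}\sum c_k^2=h^{-1}w^2(x/h)$. Finally, $1=(\sum c_k)^2\le(L+1)\sum c_k^2$ by the Cauchy–Schwarz inequality.

### 5.2 Proof of Lemma 3.1

The $A_i$ partition a set containing $J$, and $K$ vanishes outside $J$. Therefore

$$\Big|\sum_ia_ib_i-\int Kg\Big|=\Big|\sum_i\int_{A_i\cap J}K(s)\{b_i-g(s)\}\,ds\Big|\le\beta\int|K|\le C\beta.$$

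### 5.3 Proof of Theorem 3.2

If $A_i$ meets $J$, then $|t_i-t|\le C/n+(L+1)h$. The modulus $\omega$ is nondecreasing and subadditive, so $|r(t_i)-r(t)|\le C\{\omega(1/n)+\omega(h)\}$. Apply Lemma 3.1 with $b_i=r(t_i)$ and $g\equiv r(t)$. Since $\int K=1$, this is the first assertion.

Condition 3 gives $\omega(1/n)=O(n^{-\gamma})$. Under Condition 4, $\mathcal Fr$ is integrable by the Cauchy–Schwarz inequality, so Fourier inversion applies. For $|u-v|\le h$, we have $|e^{\mathrm iu\xi}-e^{\mathrm iv\xi}|\le2\min(1,h|\xi|)$. Consequently,

$$\begin{aligned}\omega(h)^2&\le\Big(\int|\mathcal Fr(\xi)|\min(1,h|\xi|)\,d\xi\Big)^2\le\|r\|_\nu^2\int\frac{\min(1,h^2\xi^2)}{(1+\xi^2)^\nu}\,d\xi\\ &\le2\|r\|_\nu^2\Big\{h^2+h^2\int_1^{1/h}\xi^{2-2\nu}\,d\xi+\frac{h^{2\nu-1}}{2\nu-1}\Big\},\end{aligned}$$

where the last integral in the first line has been split at $|\xi|=1$ and $|\xi|=1/h$. The expression in braces is $O(h^{2\nu-1})$, $O(mh^2)$, or $O(h^2)$ according as $\nu$ is less than, equal to, or greater than $\frac32$. Thus $\omega(h)=O(\eta_m)$.

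### 5.4 Proof of Theorem 3.3

For $s\in A_i$, we have $|s_i-t|\le|s-t|+C/n$, so Condition 2 gives

$$\big|\,n|A_i|-\kappa(t)\,\big|\le n\rho(n)+C|s-t|+C/n.\tag{4}$$

For $s\in A_i\cap J$, it follows from (4) and Lemma 2.1a that

$$\begin{aligned}\Big|a_i-\frac{\kappa(t)}nK(s)\Big|&\le\int_{A_i}|K(v)-K(s)|\,dv+\Big|\,|A_i|-\frac{\kappa(t)}n\Big|\,|K(s)|\\ &\le\frac C{(nh)^2}+\frac C{nh}\Big\{n\rho(n)+h+\frac1n\Big\}.\end{aligned}$$

Apply Lemma 3.1 with $b_i=a_i$ and $g=\kappa(t)K/n$. Using $\int K^2=w^2(x/h)/h$ and $h\le1$, we obtain

$$\Big|\sum_ia_i^2-\frac{\kappa(t)\,w^2(x/h)}{nh}\Big|\le C\Big\{\frac{\rho(n)}h+\frac1n+\frac1{(nh)^2}\Big\}.\tag{5}$$

Multiplication by $\sigma^2$ gives (1).

For $x=t^{(m)}$, the number $x/h$ is an integer, so $w^2(x/h)=w_0^2$. To put the result in the form (2), and likewise for $x=t$, we absorb the remainder $1/n=(2^m/n)h$ into the $o(1)$ term. This requires $\kappa(t)>0$, which is automatic. Indeed, suppose that $\kappa(t)\le0$. Then (4) gives $n|A_i|\le C|s-t|+\delta_n$ for $s\in A_i$, where $\delta_n=n\rho(n)+C/n\to0$. Each $A_i$ therefore contributes at most $1/n$ to $\int_0^1(C|s-t|+\delta_n)^{-1}ds$. The integral is then at most 1, which is impossible because it tends to infinity.

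### 5.5 Proof of Theorem 3.4

Recall that $w(x/h)$ is bounded away from zero, and put $d_i=\sqrt{nh}\,a_i/w(x/h)$. Because $1/n\le h$ eventually, the first assertion of Theorem 3.2 shows that the left side of (3) is

$$\sum_id_i\varepsilon_i+O\big(\sqrt{nh}\,\omega(h)\big)=\sum_id_i\varepsilon_i+o(1),$$

with a nonrandom remainder. By (5) and the bound $|a_i|\le|A_i|\sup|K|\le C/(nh)$,

$$\sum_id_i^2=\kappa(t)+O\Big(n\rho(n)+h+\frac1{nh}\Big)\to\kappa(t),\qquad \max_i|d_i|\le\frac C{\sqrt{nh}}\to0.$$

The characteristic function $\chi$ of $\varepsilon_1$ satisfies $\log\chi(z)=-\frac12\sigma^2z^2+o(z^2)$ as $z\to0$. Hence, for each fixed $z$,

$$\prod_i\chi(d_iz)=\exp\Big\{\big(-\tfrac12\sigma^2z^2+o(1)\big)\sum_id_i^2\Big\}\to\exp\big\{-\tfrac12\sigma^2\kappa(t)z^2\big\},$$

and (3) follows from Lévy's continuity theorem.

Under the assumptions of the second assertion, $nh\,\omega(h)^2\le Cnh^{1+2\gamma}\le Cnh^{2\nu^*}\to0$. Taking $x=t^{(m)}$ in (3) completes the proof.
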